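# BALL COMPARISON OF NEWTON-TYPE METHODS ON THE SAME EQUATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine when the convergence balls of two iterative methods can be compared on every equation. The methods considered are affine invariant, have no memory, and use a fixed finite list of evaluations and linear operations. Suppose that finitely many such methods have substeps of lower order than the full step, and that no two have a common iterate on systems in $n$ unknowns. Then any list of convergence radii is realized, to any accuracy, by one polynomial system in $n+1$ unknowns, and exactly by a larger system. We then consider balls that the iterates do not leave. For complex holomorphic operators, such a ball of a method $B$ is always at least a fixed multiple of that of a method $A$ if and only if $B$ factors through $A$ by a convergent rooted-tree series. It follows that no two members of a sixth order Jarratt-type family, which contains the three methods compared by Argyros and George, can be ranked in either sense.

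**KEYWORDS:** High order methods; Banach space; radius of convergence; basin of attraction; rooted trees.

**AMS Subject Classification:** Primary 65H10, 65J15; Secondary 37F10, 47J25

## 1. Introduction

We ask which of several iterative methods finds a simple solution $\alpha$ of

$$F(x)=0 \tag{1.1}$$

from the largest ball of starting points. Here $F$ maps an open subset of a Banach space $\mathcal E_1$ into a Banach space $\mathcal E_2$, and *simple* means that $F'(\alpha)$ is invertible. Argyros and George [1] posed this question for three methods of order six, taken from [6] and [10]. With $\Gamma_n=F'(x_n)^{-1}$, all three have the form

$$\begin{aligned}
y_n&=x_n-\tfrac23\Gamma_nF(x_n),\qquad t_n=\Gamma_nF'(y_n),\\
z_n&=x_n-H(t_n)\Gamma_nF(x_n),\\
x_{n+1}&=z_n-K(t_n)\Gamma_nF(z_n).
\end{aligned}\tag{1.2}$$

After correcting misprints in the displays of [1], the weights are

$$H(t)=-\tfrac12+\tfrac98t^{-1}+\tfrac38t,\qquad K(t)=\tfrac{11}8-\tfrac94t^{-1}+\tfrac{15}8t^{-2},\tag{1.3}$$

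$$H(t)=\tfrac58+\tfrac38t^{-2},\qquad K(t)=\tfrac{11}8-\tfrac94t^{-1}+\tfrac{15}8t^{-2},\tag{1.4}$$

$$H(t)=\tfrac{23}8-3t+\tfrac98t^2,\qquad K(t)=\tfrac52-\tfrac32t.\tag{1.5}$$

The radii in [1] are lower bounds obtained from majorizing functions. Sharp radii, such as those for Newton's method in [15, 17], describe the worst equation in a class. Neither kind says which method does better on a given equation. That question has been studied by plotting basins of attraction [16, 18]. The theorems on failure of general convergence [5, 9, 12] give a bad polynomial for a given method, but do not control other methods on the same polynomial.

**Example 1.1.** Let $\mathbb A$ be the algebra of elements $x=x_1\theta+\dots+x_6\theta^6$, where $\theta^7=0$. For $F(x)=x+x^2$, methods (1.3) and (1.4) reach the solution in one step from every point, while (1.5) sends $x$ to $30x_1^6\theta^6$. For $F(x)=x+x^2+6x^3+41x^4$, it is (1.3) alone that is not exact. These claims are verified in Section 4.

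We compare the actual radii of different methods on the same equation, within the class of schemes defined in Section 2. Two radii are in use.

- The *convergence radius* $\rho_A(F)$ is the supremum of all $R$ such that the method $A$ is defined and converges to $\alpha$ from every point of the open ball $U(\alpha,R)$. Suppose that the substeps of each method have lower order than its full step. Theorem 2.5 shows that these radii are then independent of each other, unless two of the methods have a common iterate. Theorem 2.7 gives an analogue for basin plots in the complex plane.
- The *invariant radius* $r_A(F)$ belongs to the largest ball in which a step does not increase the error, as in [1, Theorem 2.1]. For complex holomorphic operators, Theorem 3.2 characterizes the pairs for which $r_B\ge\kappa r_A$ always holds with some constant $\kappa>0$. The condition found is necessary for real operators too.

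We know of no earlier results of these two types, but several ingredients are classical. The alternative of a common iterate is familiar from the work of Ritt [13] and of Levin and Przytycki [7] on pairs of rational maps. Lindsey [8] prescribed the approximate shape of the Julia set of a single map. Tree series and their substitution come from the theory of B-series [2, 3]. Theorem 3.2 is modeled on the lemma of Douglas [4] relating majorization to factorization, and its proof uses a norm in the style of Rota and Strang [14].

Section 2 treats the convergence radius and Section 3 the invariant radius. Section 4 applies the results to (1.2), and Section 5 concludes.

## 2. Local convergence

We first describe the methods. A *scheme* $A$ is a fixed finite list of instructions. Starting from a point $x$ and $\Gamma=F'(x)^{-1}$, it produces points, vectors in $\mathcal E_1$ and operators on $\mathcal E_1$. Each instruction does one of the following.

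1. At $y=x$ or at a point $y$ already produced, it forms the vector $\Gamma F(y)$ or an operator $\Gamma F^{(j)}(y)(v_1,\dots,v_{j-1},\cdot)$, where $j\ge1$ and the $v_i$ are known vectors. These points $y$, together with $x$, are the *nodes*.
2. It forms a fixed real linear combination of known vectors, or of known operators and $I$.
3. It multiplies two known operators, inverts one, or applies one to a known vector.
4. It forms the point $x+v$ from a known vector $v$.

One of the points is the output $A_F(x)$. We regard nodes and outputs as maps $(F,x)\mapsto Q_F(x)$ and compose them with the same $F$. The maps $q\circ A^l$, where $q$ is a node of $A$ and $l\ge0$, are the *orbit nodes* of $A$. They include the iterates $A^l$.

If $F$ is affine with simple zero $\alpha$, every operator produced is a fixed multiple of $I$, and every vector is a fixed multiple of $x-\alpha$. We always assume:

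**(a1)** For such $F$, no operator that is inverted is zero, and $A_F(x)=\alpha$.

Induction on the instructions gives the following properties of an orbit node $Q$, for holomorphic $F$. We write $\nu\ge1$ for the highest derivative order used by the schemes under discussion.

**(p1)** $Q$ commutes with invertible affine changes of $x$, is unchanged by invertible linear changes of $F$, and acts componentwise on direct sums $F_1\oplus F_2$.

**(p2)** $Q_F(x)$ depends only on $x$ and the $\nu$-jets of $F$ at the nodes used, and it does so continuously. For polynomial maps of $\mathbb C^n$ of bounded degree, it is a rational function of $x$ and the coefficients. The instructions can be executed on a Zariski open set which contains all pairs $(\mathrm{id},x)$.

**(p3)** Near a simple zero $\alpha$, $Q_F$ is defined and holomorphic, and $Q_F(\alpha)=\alpha$. Moreover, $A_F'(\alpha)=0$.

For $f_\lambda(u)=u+\lambda u^2$ with $\lambda\neq0$, property (p1) gives

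$$Q_{f_\lambda}(s)=\lambda^{-1}Q_{f_1}(\lambda s).\tag{2.1}$$

This rational function is not constant, since it fixes both zeros of $f_\lambda$.

For a scalar polynomial $f(u)=u+c_2u^2+\cdots$, the Taylor coefficients of $Q_f$ at $0$ are polynomials in the $c_j$. Let $\operatorname{ord}Q$ be the index of the first of these polynomials that is nonzero. Orders multiply under composition, and $\operatorname{ord}A\ge2$. The *conditions (A)* consist of (a1) and:

**(a2)** Every node of $A$ has order less than $\operatorname{ord}A$.

The methods of Newton, Chebyshev, Halley and Jarratt satisfy (A), and so do (1.3)–(1.5).

Write $Q\equiv_nQ'$ if $Q_G(x)=Q'_G(x)$ for all polynomial maps $G$ of $\mathbb C^n$, wherever both sides are defined. By (p2) this is an identity of rational functions. By (p1) it implies $Q\equiv_1Q'$, and hence equality of orders. We say that $A$ and $B$ have a *common iterate in dimension $n$* if $A^k\equiv_nB^l$ for some $k,l\ge1$.

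We need four lemmas.

**Lemma 2.1.** *Let $X\subset\mathbb C^n$ be a compact neighborhood of a simple zero $\alpha$ of $F$. Let $F_L\to F$ uniformly near $X$, where these maps are holomorphic and $F_L(\alpha)=0$. Suppose that the $A$-orbits for $F$ from a compact set $D$ converge to $\alpha$ and have all their nodes in $X$. Then, for large $L$, the $A$-orbits for $F_L$ converge to $\alpha$ from a neighborhood of $D$.*

*Proof.* Take a small closed ball of radius $\delta$ about $\alpha$ on which the nodes lie in $X$ and $\|A_F(x)-\alpha\|\le\delta/4$. For large $L$, the map $A_{F_L}$ sends this ball into $U(\alpha,\delta/2)$ and fixes $\alpha$. By the Schwarz lemma it at least halves the error there.

By compactness, all orbits for $F$ from $D$ lie in $U(\alpha,\delta/2)$ after a fixed number of steps. These steps depend continuously on the map and on the starting point. $\square$

**Lemma 2.2.** *Let $A,B$ satisfy (A), and let $V=A^k$ and $W=B^l$ have the same order, with $k,l\ge1$. If $P\circ V\equiv_nP'\circ W$, where $P,P'$ are iterates of schemes or the identity, then $V\equiv_nW$.*

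*Proof.* Suppose that $V\not\equiv_nW$. By (a2), the nodes used in computing $V$ or $W$ have lower order than $V$ and $W$, so none of them is equivalent to $V$ or $W$.

By (p2), there are then a polynomial map $G$ and a point $x$ such that $v=V_G(x)$ and $w=W_G(x)$ differ from each other and from all these nodes. Hermite interpolation gives a polynomial map $\tilde G$ that has the same $\nu$-jets as $G$ at the nodes and has simple zeros at $v$ and $w$. By (p2) and (p3),

$$(P\circ V)_{\tilde G}(x)=v\ne w=(P'\circ W)_{\tilde G}(x),$$

which is a contradiction. $\square$

**Lemma 2.3.** *Let $A,B$ satisfy (A) and have no common iterate in dimension $n$. Then, for all large $k$, no orbit node $Q$ of $A$ satisfies $Q\equiv_nB^k$.*

*Proof.* Otherwise, since $A$ has finitely many nodes, there is a node $q$ with $B^k\equiv_nq\circ A^l$ and $B^{k'}\equiv_nq\circ A^{l'}$ for some $k<k'$. Comparing orders gives $l<l'$ and $\operatorname{ord}B^{k'-k}=\operatorname{ord}A^{l'-l}$. Also

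$$B^k\circ B^{k'-k}\equiv_nq\circ A^l\circ A^{l'-l}\equiv_nB^k\circ A^{l'-l}.$$

Lemma 2.2 now gives a common iterate. $\square$

**Lemma 2.4.** *If $P,Q$ are orbit nodes and $P_{f_1}(u)=Q_{f_1}(cu)$ near $0$, then $c=1$.*

*Proof.* The identity holds between rational functions, and $c\ne0$ because $P_{f_1}$ is not constant. The reflection $\sigma(u)=-1-u$ satisfies $f_1\circ\sigma=f_1$. By (p1) it commutes with $P_{f_1}$ and $Q_{f_1}$. Hence

$$Q_{f_1}(-c-cu)=P_{f_1}(\sigma u)=\sigma\big(Q_{f_1}(cu)\big)=Q_{f_1}(-1-cu).$$

So the nonconstant rational function $Q_{f_1}$ is invariant under translation by $c-1$, which forces $c=1$. $\square$

We can now prove the main result on convergence radii. Norms in it are Euclidean.

**Theorem 2.5.** *Let $A_1,\dots,A_m$ satisfy (A), and suppose that no two of them have a common iterate in dimension $n$. Let $R_1,\dots,R_m>0$ and $0<\varepsilon<\min R_i$. Then there is a polynomial map $F:\mathbb R^{n+1}\to\mathbb R^{n+1}$ with a simple zero at $0$ such that, for every $i$:*

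*(i) $A_i$ converges to $0$ from every real or complex $x_0$ with $\|x_0\|\le R_i-\varepsilon$;*

*(ii) $A_i$ converges to a different simple zero from a nonempty open subset of the real ball $U(0,R_i+\varepsilon)$.*

*In particular, $|\rho_{A_i}(F)-R_i|\le\varepsilon$. Moreover, there is a polynomial map of $\mathbb R^{m(n+1)}$ whose convergence radii at $0$ are exactly $R_1,\dots,R_m$.*

*Proof.* The plan is to find, for each method, a point that it reaches from distance about $R_i$ and that the other methods avoid. We then turn these points into new zeros.

By Lemma 2.3, fix $k\ge1$ such that $P_i=A_i^k$ is not equivalent in dimension $n$ to any orbit node of $A_j$ with $j\ne i$. Put $M=\max R_i+\varepsilon$. We write points as $(u,w)\in\mathbb C\times\mathbb C^n$.

*Step 1. The first equation.* By (2.1), there are $\beta_i\ne0$ and $d_i\ge1$ such that

$$P_{i,f_\lambda}(s)=\beta_i\lambda^{d_i-1}s^{d_i}(1+O(\lambda))$$

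uniformly for $|s|\le M$. Fix $f=f_\lambda$ with $\lambda>0$ so small that each $A_j$ is defined for $|s|\le M$, satisfies $|A_{j,f}(s)|\le|s|/2$ there, and

$$|P_{i,f}(R_i)|>\max_{|s|\le R_i-\varepsilon}|P_{i,f}(s)|\qquad(1\le i\le m).$$

Take $0<\delta<\min_i|P_{i,f}(R_i)|$. There is $l_0>k$ such that every orbit node $Q=q\circ A_j^l$ with $l\ge l_0$ satisfies $|Q_f(s)|\le\delta$ for $|s|\le M$. Let $\mathcal Q$ be the finite list of all orbit nodes $q\circ A_j^l$ with $l<l_0$.

Choose $s_i\in(R_i,R_i+\varepsilon)$ close to $R_i$ so that $u_i=P_{i,f}(s_i)$ satisfies

$$|u_i|>\delta,\qquad |u_i|>\max_{|s|\le R_i-\varepsilon}|P_{i,f}(s)|,\qquad u_i\ne Q_f(\infty)\quad(Q\in\mathcal Q).\tag{2.2}$$

The last condition excludes only finitely many values of $s_i$. Each set $S_{i,Q}=\{s\in\mathbb C:Q_f(s)=u_i\}$ is finite.

*Step 2. The remaining equations.* Let $v=(1,0,\dots,0)\in\mathbb R^n$. We look for a real polynomial map $G$, normalized by $G(0)=0$ and $G'(0)=I$, such that

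$$Q_G(sv)\ne P_{i,G}(s_iv)\quad\text{whenever }Q\in\mathcal Q,\ Q\not\equiv_nP_i,\ s\in S_{i,Q}.\tag{2.3}$$

Fix one such triple $(i,Q,s)$. For each degree bound, the difference of the two sides is a rational function of the coefficients of $G$, and it is defined at $G=\mathrm{id}$. Suppose that it vanishes identically for every degree bound.

Taking $G=f_\mu\oplus\mathrm{id}$ gives $Q_{f_1}(\mu s)=P_{i,f_1}(\mu s_i)$ for all small $\mu$. So $s=s_i$ by Lemma 2.4.

Now take any polynomial map with a simple zero, and any point other than that zero. The changes in (p1) turn this pair into a normalized map and the point $s_iv$. Thus $Q$ and $P_i$ agree on an open set of pairs, for every degree bound. Hence $Q\equiv_nP_i$, contrary to the choice of $Q$.

So, for a large degree bound, (2.3) asks us to avoid the zeros of finitely many nonzero rational functions. This can be done with a real $G$ arbitrarily close to the identity. We take $G$ so close that all expressions in (2.3) are defined, and that each $A_j$ is defined and satisfies $\|A_{j,G}(w)\|\le\|w\|/2$ for $\|w\|\le M$.

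*Step 3. Separation.* Put

$$F_0=f\oplus G,\qquad e=(1,v),\qquad p_i=P_{i,F_0}(s_ie).$$

For $Q\in\mathcal Q$, let $\mathcal C_Q$ be the set of finite values of the rational map $s\mapsto Q_{F_0}(se)$, where $s\in\mathbb C\cup\{\infty\}$. It is an algebraic curve in $\mathbb C^{n+1}$, invariant under complex conjugation.

By (2.2) and (2.3), $p_i\notin\mathcal C_Q$ whenever $Q\not\equiv_nP_i$. Since $p_i$ is real, there is a real polynomial $g_i$ that vanishes on all these curves and has $g_i(p_i)=1$.

Let $D_j=\{se:|s|\le R_j-\varepsilon\}$. Define $X$ as the union of the following compact sets:

- the sets $Q_{F_0}(D_j)$, where $Q\in\mathcal Q$ is an orbit node of $A_j$;
- the set $\{|u|\le\delta,\ \|w\|\le C\}$.

For large $C$, the set $X$ contains every node of every $A_j$-orbit for $F_0$ from $D_j$. All these orbits converge to $0$.

On each set in this union, either $g_i$ vanishes or $\max|u|<|u_i|$. Indeed, a map $Q\equiv_nP_i$ can only be an orbit node of $A_i$, and then (2.2) applies. So for a large integer $N$ the polynomials

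$$\varphi_i=g_i\cdot(u/u_i)^N$$

satisfy $|\varphi_i|\le\frac12$ on $X$ and $\varphi_i(p_i)=1$.

Furthermore, $\varphi_i$ vanishes at $0$, at $p_j$ for $j\ne i$, and at all nodes used in computing any $p_j$ from $s_je$. For $j\neq i$ this follows from the choice of $k$. For $j=i$ it follows from (a2), because those nodes have lower order than $P_i$.

*Step 4. New zeros.* For integers $L>\nu$ define

$$F_L(x)=F_0(x)+\sum_{i=1}^m\varphi_i(x)^L\,b_{i,L}(x),$$

where

$$b_{i,L}(x)=-F_0(p_i)+\big[I-F_0'(p_i)+L\,F_0(p_i)\varphi_i'(p_i)\big](x-p_i).$$

Then $F_L(p_i)=0$ and $F_L'(p_i)=I$. Also, $F_L$ has the same $\nu$-jets as $F_0$ at $0$ and at the nodes used in computing the $p_i$. Hence $A_i$, applied to $F_L$ at $s_ie$, lands on the simple zero $p_i\ne0$ after $k$ steps. It therefore converges to $p_i$ from a neighborhood of $s_ie$.

The coefficients of $b_{i,L}$ are $O(L)$, and $|\varphi_i|\le\frac34$ near $X$. So $F_L\to F_0$ uniformly near $X$. By Lemma 2.1 we can fix $L$ such that each $A_j$, applied to $F_L$, converges to $0$ from a neighborhood $W_j$ of $D_j$.

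*Step 5. Change of variables.* Let $T(u,w)=ue+\eta\,(0,w)$ with $\eta>0$. This linear map is invertible and sends $(s_i,0)$ to $s_ie$. For small $\eta$ it sends the closed complex ball of radius $R_j-\varepsilon$ into $W_j$, for every $j$. By (p1), $F=F_L\circ T$ satisfies (i) and (ii).

Finally, we obtain exact radii. By what has been proved, for each $i$ there is a map $F^{[i]}$ for which $\rho_{A_i}\in[\frac12,\frac32]$ and the other radii are as large as we like. After a dilation of the variable, we may assume that $\rho_{A_i}(F^{[i]})=R_i$ and $\rho_{A_j}(F^{[i]})\ge R_j$ for $j\ne i$. By (p1), the convergence radius of a direct sum is the least of the radii of its summands. So $F^{[1]}\oplus\dots\oplus F^{[m]}$ has the required radii. $\square$

**Remark 2.6.** The hypothesis on common iterates is the natural one. Suppose that $A^k\equiv_nB^l$, and start both methods at the same point for a polynomial system in $n$ unknowns. If both sequences are defined, they share a subsequence. By (p3), one converges to a simple zero exactly when the other does.

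For methods of equal order the hypothesis only says that they are different. Indeed, $A^k\equiv_nB^l$ then forces $k=l$, and Lemma 2.2 gives $A\equiv_nB$.

The same separation allows us to prescribe basin plots for scalar equations.

**Theorem 2.7.** *Let $A_1,\dots,A_m$ satisfy (A), and suppose that no two have a common iterate in dimension one. For each $i$, let $C_{i1},\dots,C_{iJ}\subset\mathbb C$ be pairwise disjoint compact sets with connected complements. Then there is a complex polynomial with distinct simple zeros $\alpha_1,\dots,\alpha_J$ such that $A_i$ converges to $\alpha_j$ from every point of $C_{ij}$, for all $i,j$.*

*Proof.* Choose $k$ and $P_i=A_i^k$ as above. By (p2) and (a2), there are a polynomial $g$ and a point $x_0$ such that $P_{i,g}'(x_0)\ne0$ for all $i$, and the points $p_i=P_{i,g}(x_0)$ differ from each other and lie outside the set $Z$ of nodes used in computing them.

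For the function $x-\alpha$, the nodes of the schemes are $\alpha+c(x-\alpha)$, with $c$ in a finite set $\Lambda$. For generic $\alpha_1,\dots,\alpha_J$, the finite sets

$$Y_j=\{\alpha_j\}\cup\{\alpha_j+c(p_i-\alpha_j):c\in\Lambda\setminus\{1\},\ 1\le i\le m\}$$

are disjoint from each other and from $Z\cup\{p_1,\dots,p_m\}$. Surround all these points by pairwise disjoint closed discs.

Take a disc $\Delta$ about $x_0$ so small that the following hold. Each $P_{i,g}$ is injective on $\Delta$, and each of the points above stays inside its disc when $x_0$ varies in $\Delta$. By (p1) we may assume that all $C_{ij}$ lie in $\Delta$.

Let $X$ be the union of the sets $P_{i,g}(C_{ij})$ and the discs about the points of $Z$ and of the $Y_j$. These compact sets are disjoint and have connected complements, so $X$ has connected complement. Define a holomorphic function $\psi$ near $X$ as follows:

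- $\psi=g$ near the discs belonging to $Z$;
- $\psi(x)=x-\alpha_j$ near each $P_{i,g}(C_{ij})$ and near the discs belonging to $Y_j$.

For $\psi$, the method $A_i$ sends $C_{ij}$ to $\alpha_j$ in $k+1$ steps, with all nodes in $X$.

By Runge's theorem, $\psi$ is a uniform limit of polynomials on a neighborhood of $X$. Subtracting Lagrange interpolants, we may assume that these polynomials vanish at the $\alpha_j$. The zeros are eventually simple, and Lemma 2.1 completes the proof. $\square$

## 3. Local convergence in invariant balls

The iterates in Theorem 2.5 may leave the starting ball before they converge. We now forbid this. Only (a1) is assumed in this section.

For a real operator $F$, let $r_A(F)$ be the supremum of all $R$ such that $A_F$ is defined on $U(\alpha,R)$ and

$$\|A_F(x)-\alpha\|\le\|x-\alpha\|\qquad\text{for }x\in U(\alpha,R).\tag{3.1}$$

For a holomorphic operator between complex Banach spaces we use the same definition, with $A_F$ continued holomorphically from a neighborhood of $\alpha$. Thus removable breakdowns of the instructions are ignored. In this case the Schwarz lemma improves (3.1) to $\|A_F(x)-\alpha\|\le\|x-\alpha\|^2/R$, so the iterates converge.

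Let $\mathcal T$ be the set of finite unordered rooted trees in which every inner vertex has at least two children. We write $\bullet$ for the single leaf, $[\tau_1,\dots,\tau_j]$ for the tree whose root has the subtrees $\tau_1,\dots,\tau_j$, and $|\tau|$ for the number of leaves.

Consider a holomorphic germ

$$\Phi(\alpha+h)=\alpha+\sum_{j\ge2}\Phi_j(h,\dots,h),$$

with symmetric multilinear coefficients $\Phi_j$. Define

$$\bullet(\Phi)(h)=h,\qquad[\tau_1,\dots,\tau_j](\Phi)(h)=\Phi_j\big(\tau_1(\Phi)(h),\dots,\tau_j(\Phi)(h)\big).$$

By induction,

$$\|\Phi_j\|\le\gamma^{j-1}\ \text{ for all }j\quad\Longrightarrow\quad\|\tau(\Phi)(h)\|\le\gamma^{|\tau|-1}\|h\|^{|\tau|}.\tag{3.2}$$

A family of scalars $c=(c_\tau)_{|\tau|\ge2}$ is *admissible* if $\sum_{|\tau|=k}|c_\tau|\le C^{k-1}$ for some $C>0$ and all $k\ge2$. By (3.2), the series

$$(c\star\Phi)(\alpha+h)=\alpha+\sum_{|\tau|\ge2}c_\tau\,\tau(\Phi)(h)$$

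then converges for small $h$.

**Lemma 3.1.** *For every scheme $A$ there is an admissible family $a$ such that $A_F=a\star\Psi^F$ near $\alpha$ for all holomorphic $F$, where $\Psi^F(x)=x-F'(\alpha)^{-1}F(x)$.*

*Proof.* By (p1), take $\alpha=0$ and $F'(0)=I$. We use induction on the instructions. Each vector is a formal series in the terms $\tau(\Psi^F)(x)$, with coefficients independent of $F$. Each operator is a multiple of $I$ plus such a series in trees with one additional open slot. Inverses are expanded by the Neumann series, which (a1) permits. This gives the coefficients $a_\tau$, and $a_\bullet=0$ by (p3).

To bound them, take the space $\ell^1(\mathcal T)$ and the maps $\Psi_j(\tau_1,\dots,\tau_j)=[\tau_1,\dots,\tau_j]$, which have norm one. Here $A_F(s\bullet)=\sum a_\tau s^{|\tau|}\tau$ is holomorphic near $s=0$. Cauchy's estimate shows that $a$ is admissible. $\square$

If $G(x)=x-A_F(x)$, then $\Psi^G=A_F$. So applying any scheme to the fixed point equation $x=A_F(x)$ produces a method of the form $c\star A_F$. The next theorem says that, once all admissible families are allowed, this is the only way to keep a fixed fraction of the ball of $A$.

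**Theorem 3.2.** *For schemes $A$ and $B$, the following are equivalent.*

*(i) There is $\kappa>0$ such that $r_B(F)\ge\kappa\,r_A(F)$ for all holomorphic operators $F$ between complex Banach spaces, at every simple zero.*

*(ii) The same holds for polynomial maps of finite-dimensional complex normed spaces.*

*(iii) There is an admissible family $c$ such that $B_F=c\star A_F$ near $\alpha$ for all holomorphic $F$.*

*Statement (iii) also follows if the inequality in (i) holds for all polynomial maps of finite-dimensional real normed spaces.*

*Proof.* Clearly (i) implies (ii).

Assume (iii), and let $R<r_A(F)$. By Cauchy's estimate, the homogeneous term of degree $j$ of $A_F$ has norm at most $R^{1-j}$. The polarization inequality [11] bounds the norm of a symmetric $j$-linear map by $j^j/j!$ times the norm of its polynomial. Since $j^j/j!\le e^{j-1}$, we get $\|(A_F)_j\|\le(e/R)^{j-1}$. By (3.2),

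$$\|(c\star A_F)(\alpha+h)-\alpha\|\le\|h\|\sum_{k\ge2}\Big(\frac{eC\|h\|}{R}\Big)^{k-1}\le\|h\|\qquad\text{for }\|h\|\le\frac R{2eC}.$$

This proves (i) with $\kappa=1/(2eC)$.

Now assume (ii) or its real version. We work over the corresponding field. Fix $k\ge2$, and let $V$ be the vector space with basis $\{\tau\in\mathcal T:|\tau|\le k\}$, graded by the number of leaves. Put $\Psi_j(\tau_1,\dots,\tau_j)=[\tau_1,\dots,\tau_j]$ if this tree has at most $k$ leaves, and $0$ otherwise. Consider the test equation given by

$$F(h)=h-\sum_{j=2}^k\Psi_j(h,\dots,h).$$

Every operator produced by a scheme for this $F$ is a multiple of $I$ plus an operator that raises degree. So $A_F$ and $B_F$ are defined everywhere, and they are the polynomial maps given by Lemma 3.1. Write $\Phi=A_F$. The maps $\Phi_j$ add the degrees of their arguments. Also

$$B_F(s\bullet)=\sum_{j=2}^ks^jb_j,\qquad b_j=\sum_{|\tau|=j}b_\tau\tau,$$

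where $b$ is the family of $B$ from Lemma 3.1.

We next choose a norm adapted to $A$. For $\eta>0$, let $S_\eta$ be the smallest set that contains $\bullet$, contains $\eta\tau$ for each basis tree $\tau$, and is closed under all the $\Phi_j$. It is finite, because expressions with more than $k$ arguments vanish. Its absolutely convex hull is the unit ball of a norm $\|\cdot\|_\eta$ on $V$.

By multilinearity, $\|\Phi_j\|_\eta\le1$. Therefore

$$\|A_F(h)\|_\eta\le\sum_{j\ge2}\|h\|_\eta^j\le\|h\|_\eta\qquad\text{for }\|h\|_\eta\le\tfrac12.$$

Thus $r_A(F)\ge\frac12$ in this norm, and the hypothesis gives $r_B(F)\ge\kappa/2$. Since $\|\bullet\|_\eta\le1$, it follows that $\|B_F(s\bullet)\|_\eta\le\kappa/2$ for real $s$ with $|s|\le\kappa/2$.

By Chebyshev's inequality, a real polynomial of degree at most $k$ that is bounded by $d$ on $[-d,d]$ has coefficient of $s^k$ at most $(2/d)^{k-1}$ in modulus. Apply this, with $d=\kappa/2$, to the real part of a norming functional for $b_k$. We obtain

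$$\|b_k\|_\eta\le(4/\kappa)^{k-1}.$$

So $b_k$ is a linear combination of the expressions that make up $S_\eta$, with coefficients of total modulus at most $(4/\kappa)^{k-1}$.

Let $\eta\to0$ and pass to a convergent subsequence of the coefficients. Expressions containing an argument $\eta\tau$ tend to zero. The remaining ones are the vectors $\tau(\Phi)(\bullet)$, which are homogeneous of degree $|\tau|$. Taking the component of degree $k$ gives

$$b_k=\sum_{|\tau|=k}c_\tau\,\tau(\Phi)(\bullet),\qquad\sum_{|\tau|=k}|c_\tau|\le(4/\kappa)^{k-1}.\tag{3.3}$$

Doing this for every $k$ defines an admissible family $c$.

It remains to transfer (3.3) to an arbitrary holomorphic operator $G$. For a vector $h$, let $\pi$ be the linear map on $V$ with $\pi(\tau)=\tau(\Psi^G)(h)$. In total degree at most $k$, it intertwines $\Psi_j$ with $\Psi^G_j$. Polarizing the formula of Lemma 3.1 expresses $(A_G)_j$ through the maps $\Psi^G_i$ by a formula independent of $G$. So $\pi$ also intertwines $\Phi_j$ with $(A_G)_j$ in these degrees.

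Applying $\pi$ to (3.3) now gives

$$(B_G)_k(h,\dots,h)=\sum_{|\tau|=k}c_\tau\,\tau(A_G)(h)$$

for every $k$. This is (iii). $\square$

We say that $B$ *dominates* $A$ when these conditions hold.

**Corollary 3.3.** *Suppose that $B$ dominates $A$. Then, for scalar $f(u)=u+c_2u^2+\cdots$, each Taylor coefficient of $B_f$ is a fixed polynomial without constant term in the Taylor coefficients of $A_f$. In particular, $\operatorname{ord}B\ge\operatorname{ord}A$.*

*Proof.* This is (iii) in dimension one. $\square$

Thus a method cannot keep a fixed fraction of the invariant ball of a method of higher order on every equation.

## 4. Examples

Let $\mathcal J$ be the family of all methods (1.2) whose weights are real rational functions, regular at $1$, with

$$\begin{aligned}
H(t)&=1-\tfrac34(t-1)+\tfrac98(t-1)^2+h_3(t-1)^3+\cdots,\\
K(t)&=1-\tfrac32(t-1)+k_2(t-1)^2+\cdots.
\end{aligned}$$

For (1.3), (1.4) and (1.5), the pair $(h_3,k_2)$ equals $(-\frac98,\frac{27}8)$, $(-\frac32,\frac{27}8)$ and $(0,0)$, respectively.

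For $f(x)=x+c_2x^2+c_3x^3+\cdots$, the output of $A\in\mathcal J$ factors as

$$A_f=z\,S,\qquad S=1-\frac{K(t)}{f'(x)}\big(1+c_2z+c_3z^2+\cdots\big).$$

Direct expansion gives

$$\begin{aligned}
f/f'&=x-c_2x^2+2(c_2^2-c_3)x^3-(4c_2^3-7c_2c_3+3c_4)x^4+\cdots,\\
t&=1-\tfrac43c_2x+(4c_2^2-\tfrac83c_3)x^2-(\tfrac{32}3c_2^3-\tfrac{40}3c_2c_3+\tfrac{104}{27}c_4)x^3+\cdots,
\end{aligned}$$

and hence

$$\begin{aligned}
z&=\big[(5+\tfrac{64}{27}h_3)c_2^3-c_2c_3+\tfrac19c_4\big]x^4+\cdots,\\
S&=\big[(6-\tfrac{16}9k_2)c_2^2-c_3\big]x^2+\cdots.
\end{aligned}\tag{4.1}$$

So every member of $\mathcal J$ has order six. Its nodes have orders $1$, $1$ and $4$, so it satisfies (A).

**Theorem 4.1.** *No member of $\mathcal J$ dominates a member with different weights. For two such members, the quotient of the invariant radii is unbounded in both directions, already on real polynomial systems. Moreover, Theorem 2.5 with $n=1$ and Theorem 2.7 apply to every finite set of members with distinct weights.*

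*Proof.* Let $A$ have weights $H,K$ and let $B$ have weights $\tilde H,\tilde K$. Tildes will denote the quantities belonging to $B$. Suppose that

$(*)$ each coefficient of $B_f$ is a fixed polynomial without constant term in the coefficients of $A_f$.

We show that the weights coincide. The identities in $(*)$ are polynomial identities in the $c_j$, so they hold for formal power series $f$ as well.

By rescaling $x$, the coefficient of $x^j$ in $z$ and that of $x^{j-1}$ in $S$ are homogeneous of weight $j-1$, where $c_i$ has weight $i-1$. To first order in $c_j$, the function $f=x+c_jx^j$ has

$$f/f'=x-(j-1)c_jx^j,\qquad t=1+j(3^{1-j}-1)c_jx^{j-1}.$$

Therefore these two coefficients equal

$$\tfrac14(j-4+j3^{2-j})\,c_j\qquad\text{and}\qquad\tfrac j2(3^{2-j}-1)\,c_j,$$

respectively, plus polynomials in $c_2,\dots,c_{j-1}$. The first multiplier is nonzero for $j\ge4$, and the second for $j\ge3$.

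First take $c_2=1$ and choose $c_3$ so that $\tilde S\ne0$, using (4.1). Solve recursively for $c_4,c_5,\dots$ so that $z=0$. Then $A_f=0$, and $(*)$ gives $\tilde z\tilde S=0$. So $\tilde z=0=z$, which means that $\tilde H(t)=H(t)$. Since $t=1-\frac43x+\cdots$, we conclude that $\tilde H=H$. In particular, $\tilde z=z$ for every $f$.

Next take $c_2=1$ and solve recursively for $c_3,c_4,\dots$ so that $S=0$. Perturb this series to $f+\eta x^4$. By (4.1), $z$ is then a nonzero power series in $x$ and $\eta$. Let $\eta^d$ be the highest power of $\eta$ that divides it.

The product $zS$ is divisible by $\eta^{d+1}$. By $(*)$, so is $z\tilde S$. Hence $\tilde S=0=S$ at $\eta=0$. This gives $\tilde K(t)=K(t)$, and so $\tilde K=K$.

Property $(*)$ holds if $B$ dominates $A$, by Corollary 3.3. Together with the last sentence of Theorem 3.2, this proves the first two assertions. Property $(*)$ also holds if $A\equiv_1B$. So members with different weights are different in dimension one, and by Remark 2.6 they have no common iterate there. $\square$

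**Example 4.2.** Apply Theorem 2.5 to (1.3), (1.4) and (1.5). Every triple of positive numbers is approximated arbitrarily well by their convergence radii on a system of two real polynomial equations in two unknowns. In particular, all six strict rankings occur, with arbitrarily large ratios. Every triple is attained exactly with six unknowns.

**Example 4.3.** For the invariant radii, the equations can be written down. Give the algebra $\mathbb A$ of Example 1.1 the maximum norm of the coordinates, and let

$$F(x)=x+c_2x^2+c_3x^3+c_4x^4.$$

Every operator in (1.2) is multiplication by a scalar plus a nilpotent element. So the methods are defined everywhere, and the scalar expansions apply. Since $x^7=0$, one step gives

$$A_F(x)=E\,x_1^6\,\theta^6,$$

where $E$ is the product of the two brackets in (4.1). Thus $r_A(F)=|E|^{-1/5}$, which is infinite when $E=0$. Three choices of coefficients give the following values.

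| $(c_2,c_3,c_4)$ | $E$ for (1.3) | $E$ for (1.4) | $E$ for (1.5) |
|---|---|---|---|
| $(1,6,41)$ | $-16/3$ | $0$ | $0$ |
| $(1,6,33)$ | $0$ | $16/3$ | $0$ |
| $(1,0,0)$ | $0$ | $0$ | $30$ |

In each row, two methods are exact and the third has a finite invariant radius. Dilate the three maps separately and take their direct sum with the maximum norm. The invariant radius of the sum is the least of the radii of the summands. Hence every triple of positive numbers is exactly the triple of invariant radii of (1.3)–(1.5) for a quartic system on $\mathbb R^{18}$.

## 5. Conclusion

For schemes satisfying (A), the convergence radii on polynomial systems are independent unless two schemes have a common iterate. For invariant balls of complex holomorphic operators, a comparison with a uniform constant exists exactly when one scheme factors through the other. The three methods of [1] admit neither kind of comparison.

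A ranking of these methods must therefore refer to a worst-case bound, a restricted class of equations or a distribution of equations. Our constructions in Section 2 give no bound on the degree, and they do not cover methods with memory or adaptive step sizes. For real operators, factorization has been shown to be necessary, but we do not claim that it is sufficient.
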